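# HOW MANY UNLABELLED SAMPLES DOES LEAST SQUARES REGRESSION NEED UNDER PAIRWISE MIXING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tong and Ng showed that kernel least squares regression with $m$ dependent labelled samples nearly attains the rate $m^{-r/(2r+\beta)}$, for source exponent $0<r<1/2$ and capacity exponent $0<\beta\le1$, if $m^{(1+\beta)/(2r+\beta)}$ inputs are observed. Their proof uses geometric α-mixing only for pairs of samples. Under this pairwise condition, with bounded outputs, we find the minimax rate over kernels and distributions, up to logarithms of the number of inputs. For consecutive or equally spaced labels, their number of inputs is necessary for every estimator when $2r+\beta\ge1$. When $2r+\beta<1$, the right number is $m^{(2r+2\beta)/(2r+\beta)}$. Labelling random positions needs polynomially fewer inputs, though still polynomially more than $m$, and no adaptive choice improves the exponent. The lower bounds use stationary pairwise independent sequences. They are not claimed under α-mixing of the whole past and future.

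**Keywords.** unlabelled data; minimax lower bound; pairwise mixing; kernel regression; label placement.

**AMS subject classifications.** 68T05; 62G08; 62C20.

## 1. Introduction

We ask how much unlabelled data kernel regression needs when the samples are dependent. Let $X$ be a compact subset of a Euclidean space, let ρ be a distribution on $X\times[-M,M]$, and let $f_\rho(x)=E[y|x]$. Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_K$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. We call $(K,\rho)$ *admissible* if

$$f_\rho=L_K^rg_\rho,\quad \|g_\rho\|_\rho\le R_0,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le C_0\lambda^{-\beta}\quad(\lambda>0).\tag{1.1}$$

Throughout, $0<r<1/2$, $0<\beta\le1$ and $\kappa,M,R_0,C_0>0$ are fixed.

The samples $z_i=(x_i,y_i)$ form a stationary sequence with marginal ρ. The learner sees $x_1,\dots,x_n$ and the labels at a list $J$ of $m\le n$ of these positions. Let $P$ denote integration against ρ, and let $P_n$ and $P_J$ denote averages over $\{1,\dots,n\}$ and $J$. The standard semi-supervised scheme is

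$$\arg\min_{f\in\mathcal H_K}\big\{P_n(f^2)-2P_J(yf)+\lambda\|f\|_K^2\big\}.\tag{1.2}$$

This is regularized least squares with the observed labels multiplied by $n/m$ and the others set to zero.

For independent samples the benchmark rate is $\varepsilon_0=m^{-r/(2r+\beta)}$, see [5]. Zero labels were used to treat $r<1/2$ in [3, 6, 7]. It later turned out that independent samples need no unlabelled data if $2r+\beta>1$ [14], or under suitable embedding conditions [20]. For mixing samples, Sun and Wu [16] obtained the supervised exponent $3r/(4+4r)$, and Sun and Lin [17] obtained nearly optimal rates for $r\ge1/2$. Tong and Ng [19] proved that (1.2), with $J=\{1,\dots,m\}$, attains $\varepsilon_0$ up to a logarithmic factor under geometric α-mixing once

$$n\ge m^{\frac{1+\beta}{2r+\beta}}.\tag{1.3}$$

Dependence enters their proof only through the covariance of two samples. Their theorem therefore holds for all *pairwise mixing* sequences (Definition 2.1). We determine how far it can be improved in that generality. Put

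$$\varepsilon_1=\Big(m\,n^{\frac{2-\beta}{1+\beta}}\Big)^{-\frac r{2+2r}},\qquad \varepsilon_2=\Big(m^\beta n^{1-\frac\beta2}\Big)^{-\frac r{2r+2\beta+r\beta}},$$

$$\varepsilon(m,n)=\max\{\varepsilon_0,\min\{\varepsilon_1,\varepsilon_2\}\},\qquad \tilde\varepsilon(m,n)=\max\big\{m^{-\frac r{2r+\beta}},\varepsilon(n,n)\big\}.$$

Up to powers of $\log n$, the minimax rate in probability is $\varepsilon(m,n)$ for equally spaced labels. It is $\tilde\varepsilon(m,n)$ if the learner chooses the positions, and uniformly random positions attain this rate. The benchmark is reached at $n=m^{\theta_1}$ and $n=m^{\theta_2}$ respectively, where

$$\theta_1=\frac{\min\{1+\beta,\ 2r+2\beta\}}{2r+\beta},\qquad \theta_2=\frac{\min\big\{\frac23(1+r)(1+\beta),\ 2r+\frac{4\beta}{2+\beta}\big\}}{2r+\beta}.\tag{1.4}$$

Always $1<\theta_2<\theta_1$. In particular, when $2r+\beta>1$, condition (1.3) is superfluous for independent samples, yet under pairwise mixing no estimator with consecutive labels can lower its exponent.

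Three earlier results are close to our lower bound. Göpfert et al. [12] studied when unlabelled data improve rates for independent samples. Doron et al. [11] showed that sampling with limited independence can fail to approximate a matrix spectrally. Diakonikolas, Kong and Stewart [10] used a hidden direction to obtain a statistical query barrier at $d^2$ samples for robust regression in dimension $d$. We also hide a direction, but our bound applies to all estimators and to uncorrupted samples.

Section 2 collects the probabilistic tools. Section 3 analyses a weighted form of (1.2), constructs the example and derives the rates. Section 4 concludes.

## 2. Preliminaries

**Definition 2.1.** A stationary sequence is *pairwise mixing* if, for fixed $c_*\ge0$ and $b_*,t>0$,

$$|\mathbb P(z_i\in U,\ z_{i+j}\in V)-\rho(U)\rho(V)|\le c_*\exp(-b_*j^t)\tag{2.1}$$

for all measurable $U,V$ and all $i,j\ge1$.

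This is geometric 2-α-mixing in the terminology of [4]. It is implied by geometric α-mixing, and also by pairwise independence.

Below, $C$ and $c$ denote positive constants depending only on the fixed parameters, and $n\ge8$. We put $\tau=(\log n)^{1/t}$ in general, and $\tau=1$ for pairwise independent sequences. The first lemma is a variant of [19, Lemma 2.2].

**Lemma 2.1.** *Assume (2.1). Let $\zeta(z)$ take values in a separable Hilbert space, with $P\|\zeta\|^2\le\sigma^2$ and $\|\zeta\|\le Cn^{1/(2r+\beta)}\sigma$. For every deterministic finite set $J$,*

$$E\|(P_J-P)\zeta\|^2\le C\tau\sigma^2/|J|.$$

*Proof.* The covariance at lag $j$ is at most $\sigma^2$. By the inequality of Dehling and Philipp [9], it is also at most $15\|\zeta\|_\infty^2c_*\exp(-b_*j^t)$. The minimum of these bounds sums over $j\ge0$ to at most $C(\log n)^{1/t}\sigma^2$. Under pairwise independence only lag zero contributes. ∎

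The next statement follows from [1, Theorem 1], after adding zero vectors if $N<D$.

**Lemma 2.2.** *Let $X_1,\dots,X_N\in\mathbb R^D$ be independent, with $|X_i|\le\sqrt D$ and $E\exp(|\langle X_i,u\rangle|/\psi)\le2$ for all unit vectors $u$. With probability at least $1-2\exp(-c\sqrt D)$, their Gram matrix has norm at most $C_\psi(N+D)$.*

We also need a way to place a given measure inside an exactly pairwise independent law. The proof uses Krivine's sine device [13] and a final correction in the spirit of [2]. Recall that entrywise products satisfy $\|U\circ V\|\le\|U\|\|V\|$.

**Lemma 2.3.** *Let $(Z,\nu)$ be a probability space, $N\ge2$, $B\ge1$ and $\delta_0=1/(6N^2)$. Let Π be a finite measure on $Z^N$ whose two-dimensional marginals have densities $\pi_{ij}$ with respect to $\nu\otimes\nu$. Let $H_{ij}(z,z')=H_{ji}(z',z)$ be bounded in modulus by $B$, with $H_{ii}=0$. For $2N$ independent points $z_i^\pm$ of law ν, form the $2N\times2N$ matrix $\mathbf H=[H_{ij}(z_i^\sigma,z_j^{\sigma'})]$. Suppose that for $i\ne j$, almost everywhere,*

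$$|\pi_{ij}-1-H_{ij}|\le\delta_0,\qquad \Big|\int H_{ij}(z,\cdot)\,d\nu\Big|\le\delta_0,\qquad \mathbb P\big(\|\mathbf H\|>B\mid z_i^+,z_j^+\big)\le\delta_0.\tag{2.2}$$

*Then there is a probability measure $\mathbb Q\ge\Pi/(10B)$ on $Z^N$ with all two-dimensional marginals equal to $\nu\otimes\nu$.*

*Proof.* Put $\theta=1/(4B)$ and

$$G_{ij}=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'H_{ij}(z_i^\sigma,z_j^{\sigma'}).$$

Then $\|G\|\le2\|\mathbf H\|$. On $\mathcal A=\{\|G\|\le2B\}$, the matrix $S=[\sin(\pi\theta G_{ij}/2)]$ has zero diagonal and norm at most $\sinh(\pi/4)<1$. On this event let $\sigma_1,\dots,\sigma_N$ be the signs of a centred Gaussian vector with covariance $I-S$. Off $\mathcal A$, take independent uniform signs. Given the points, the signs are centred, and the arcsine formula gives $E\sigma_i\sigma_j=-\theta G_{ij}1_{\mathcal A}$ for $i\ne j$.

Let $\Pi'$ be the law of $(z_i^{\sigma_i})_{i\le N}$. Exchanging $z_i^+$ and $z_i^-$ changes the sign of row and column $i$ of $G$ and preserves $\mathcal A$. Hence the pair densities of $\Pi'$ are

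$$1-\theta E[G_{ij}1_{\mathcal A}\mid z_i^+,z_j^+].$$

By (2.2) and $|G_{ij}|\le4B$, they are within $2\delta_0$ of $1-\theta H_{ij}$.

The measure $\Pi''=(\theta\Pi+\Pi')/(1+\theta)$ therefore has pair densities $p_{ij}$, one-dimensional densities $p_i$ and total mass $p_0$ within $2\delta_0$ of 1. Set

$$F=p_0+\sum_i(p_i-p_0)+\sum_{i<j}(p_{ij}-p_i-p_j+p_0).$$

Then $|F-1|\le6N^2\delta_0=1$, and $F\nu^{\otimes N}$ has the same two-dimensional marginals as $\Pi''$. The measure $\mathbb Q=\frac12\big(\Pi''+(2-F)\nu^{\otimes N}\big)$ has the required properties. ∎

## 3. Semi-supervised regression with pairwise mixing samples

To go below (1.3), we reduce the weight of inputs with large leverage. Fix parameters $\lambda,\mu,k$ with

$$n^{-1/(2r+\beta)}\le\lambda\le\min\{1,\mu\},\qquad k\ge1.$$

We treat two versions together:

- the *plain* version has $\gamma=0$ and $\delta=1/6$, and we require $k\ge1/\mu$;
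- the *weighted* version has $\gamma=1-1/\log n$ and $\delta=1/(3\log n)$.

In both, $\delta\le1/6$ and $\gamma\le1-3\delta$. For a positive invertible operator $B$ on $\mathcal H_K$, put

$$w_B(x)=\big(1+k^{-1}\langle K_x,B^{-1}K_x\rangle_K\big)^{-\gamma}.$$

Define $A$ and $\hat A$ by

$$A=\mu I+P(w_AK_x\otimes K_x),\qquad \hat A=\mu I+P_n(w_{\hat A}K_x\otimes K_x).\tag{3.1}$$

If $B\preceq\theta B'$ with $\theta\ge1$, then $w_B\le\theta^\gamma w_{B'}$. Both right-hand sides are thus γ-contractions for Thompson's complete metric $\inf\{\log\theta:\theta^{-1}B'\preceq B\preceq\theta B'\}$ [18]. So the solutions exist, are unique, and are norm limits of the iterates from any starting point. This is a regularized form of the Lewis weight iteration of [8].

Write $w=w_A$, $\hat w=w_{\hat A}$, $L_w=A-\mu I$ and $\hat L=\hat A-\mu I$. The estimator is

$$f_J=(\hat L+\lambda I)^{-1}P_J(\hat w\,yK_x).\tag{3.2}$$

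Its plain version is exactly (1.2). We write $\pi f$ for $f$ clipped to $[-M,M]$.

### 3.1. Error analysis

Put $\Phi=A^{-1/2}K_x$, $\ell=\|\Phi\|_K^2$ and $\|f\|_w^2=P(wf^2)$. Since $L_w\preceq L_K$,

$$P(w\,\Phi\otimes\Phi)\preceq I,\qquad P(w\ell)\le C_0\mu^{-\beta},\qquad w\ell\le Ck.\tag{3.3}$$

The last bound follows from $\ell\le\kappa^2/\mu$, together with $w\ell\le k(1+\ell/k)^{1/\log n}$ in the weighted version. The first bound gives, for scalar functions $g$,

$$\|P(wg\Phi)\|_K^2\le P(wg^2).\tag{3.4}$$

Let $\mathcal B$ be the norm-closed set of operators $B$ with $B^{-1}=A^{-1/2}(I+\Delta)A^{-1/2}$, where Δ is self-adjoint and $\|\Delta\|_{HS}\le\delta$. With $\Psi=\Phi\otimes\Phi/(k+\ell)$, we have

$$w_B=w\,(1+\langle\Delta,\Psi\rangle_{HS})^{-\gamma},\qquad \|\Psi\|_{HS}\le1.$$

Expand in a binomial series, and note that $|\binom{-\gamma}{j}|\le\gamma$ for $j\ge1$. For $\chi_B=w_B/w-1$ we get

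$$|\chi_B|\le\frac{\gamma}{1-\delta}|\langle\Delta,\Psi\rangle_{HS}|\le(1-2\delta)\frac{\|\Delta\Phi\|_K}{\|\Phi\|_K},\tag{3.5}$$

where $\chi_B=0$ if $\Phi=0$. For a Hilbert space valued ζ, the same series gives

$$\sup_{B\in\mathcal B}\|(P_J-P)(w_B\zeta)\|\le\sum_{j\ge0}\delta^j\big\|(P_J-P)(w\,\Psi^{\otimes j}\otimes\zeta)\big\|.$$

Suppose $P(w^2\|\zeta\|^2)\le\sigma^2$ and $\|\zeta\|\le C\sigma/\lambda$. For deterministic $J$, Lemma 2.1 and Minkowski's inequality yield

$$E\sup_{B\in\mathcal B}\|(P_J-P)(w_B\zeta)\|^2\le C\tau\sigma^2/|J|.\tag{3.6}$$

In each use below, the uniform bound on ζ follows from $\|K_x\|_K\le\kappa$ and the restrictions on the parameters.

**Lemma 3.1.** *Assume (2.1). There is $C_1\ge1$ such that, if $0<\eta<1$ and*

$$n\ge C_1\tau\delta^{-4}\eta^{-1}k\mu^{-\beta},\tag{3.7}$$

*then $\hat A\in\mathcal B$ on an event Ω that depends only on the inputs and has probability at least $1-\eta/2$. Moreover, $\chi=\hat w/w-1$ satisfies*

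$$\sup_xE[1_\Omega\,\chi(x)^2]\le C\tau\delta^{-2}k/n.$$

*Proof.* Let Ω be the event that $\sup_{B\in\mathcal B}\|(P_n-P)(w_B\Phi\otimes\Phi)\|_{HS}\le\delta^2$. The probability bound follows from (3.6) with $\sigma^2=Ck\mu^{-\beta}$ and Markov's inequality.

Put $\Gamma(B)=\mu I+P_n(w_BK_x\otimes K_x)$. For $B\in\mathcal B$,

$$\mathcal E_B:=A^{-1/2}\Gamma(B)A^{-1/2}-I=P(w\chi_B\,\Phi\otimes\Phi)+(P_n-P)(w_B\,\Phi\otimes\Phi).\tag{3.8}$$

If $\|H\|_{HS}\le1$, then (3.5), Cauchy–Schwarz and (3.3) give

$$|P(w\chi_B\langle\Phi,H\Phi\rangle_K)|\le(1-2\delta)P(w\|\Delta\Phi\|_K\|H\Phi\|_K)\le(1-2\delta)\delta.$$

On Ω we thus have $\|\mathcal E_B\|_{HS}\le\delta-\delta^2\le\delta/(1+\delta)$, and so $\|(I+\mathcal E_B)^{-1}-I\|_{HS}\le\delta$. Hence Γ maps $\mathcal B$ into itself, and its fixed point $\hat A$ lies in $\mathcal B$.

On Ω let Δ correspond to $\hat A$, so that $\Delta=-(I+\Delta)\mathcal E_{\hat A}$. Define $S^2=\sup_{\|f\|_K=1}E[1_\Omega\|\Delta f\|_K^2]$. By (3.5), $E[1_\Omega\chi(x)^2]\le(1-2\delta)^2S^2$ for every $x$.

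Apply (3.8) to a fixed unit vector $f$. Bound the first term by (3.4), and the second by (3.6) with $\zeta=\langle\Phi,f\rangle_K\Phi$ and $\sigma^2=Ck$. This gives

$$S\le(1+\delta)\big((1-2\delta)S+C\sqrt{\tau k/n}\big).$$

Since $(1+\delta)(1-2\delta)\le1-\delta$, we obtain $S\le C\delta^{-1}\sqrt{\tau k/n}$. ∎

Call $J$ *random* if its $m$ entries are drawn uniformly from $\{1,\dots,n\}$, independently of each other and of the data. Let $f_{\rm all}$ denote (3.2) with all $n$ labels.

**Proposition 3.1.** *Assume (1.1), (2.1) and (3.7). For a deterministic set $J\subset\{1,\dots,n\}$,*

$$E[1_\Omega\|f_J-f_\rho\|_w^2]\le C\lambda^{2r}+C\tau\delta^{-2}\frac{\mu^2}{\lambda^2}\Big(\frac{\mu^{-\beta}}{|J|}+\frac{k\lambda^{2r}}n\Big).\tag{3.9}$$

*For random $J$,*

$$E[1_\Omega\|f_J-f_{\rm all}\|_w^2]\le C\frac{\lambda^{-\beta}}m\Big(1+\frac{\tau k\mu}{n\lambda}\Big).\tag{3.10}$$

*Proof.* On Ω,

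$$A\preceq2\hat A\preceq(2\mu/\lambda)(\hat L+\lambda I).\tag{3.11}$$

Let $\bar f$ minimize $\|f-f_\rho\|_w^2+\lambda\|f\|_K^2$. As $w\le1$, the minimum is at most $\lambda\langle f_\rho,(L_K+\lambda I)^{-1}f_\rho\rangle_\rho\le R_0^2\lambda^{2r}$. In particular $\|\bar f\|_\infty\le C\lambda^{r-1/2}$. Also $\lambda\bar f=P(w(f_\rho-\bar f)K_x)$, so

$$A^{-1/2}(\hat L+\lambda I)(f_J-\bar f)=(P_J-P)(\hat wy\Phi)-(P_n-P)(\hat w\bar f\Phi)+P(w\chi(f_\rho-\bar f)\Phi).$$

By (3.11), $\|f_J-\bar f\|_w$ is at most $2\mu/\lambda$ times the norm of this vector.

For the first term use (3.6) with $\sigma^2=C\mu^{-\beta}$. For the second, the bound $\bar f^2\le2M^2+2(\bar f-f_\rho)^2$ and (3.3) allow $\sigma^2=C(\mu^{-\beta}+k\lambda^{2r})$. By (3.4) and Lemma 3.1, the third has second moment on Ω at most $C\tau\delta^{-2}k\lambda^{2r}/n$. This proves (3.9).

Now let $J$ be random. Given the data, $(P_J-P_n)(\hat wyK_x)$ is centred with covariance at most $M^2\hat L/m$. So the conditional mean of $\|f_J-f_{\rm all}\|_w^2$ is at most

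$$M^2m^{-1}\operatorname{Tr}\big(L_w(\hat L+\lambda I)^{-1}\big).$$

Put $G=P_n(wK_x\otimes K_x)+\lambda I$, $T=L_w+\lambda I$ and $D=T-G\preceq L_w$. On Ω we have $|\chi|\le1/6$, so $G/2\preceq\hat L+\lambda I\preceq2G$. By (3.11), $G^{-1}\preceq(4\mu/\lambda)A^{-1}$. The second order decomposition used in [15],

$$G^{-1}=T^{-1}+T^{-1}DT^{-1}+T^{-1}DG^{-1}DT^{-1},$$

now gives

$$\operatorname{Tr}(L_wG^{-1})\le2\mathcal N(\lambda)+\frac{4\mu}\lambda\big\|(P_n-P)(w\,\Phi\otimes T^{-1/2}K_x)\big\|_{HS}^2.$$

Lemma 2.1 with $\sigma^2=Ck\lambda^{-\beta}$ completes the proof. ∎

### 3.2. A pairwise independent example

The true inputs will lie in a thin belt around an equator of a sphere. With probability bounded below, the sample will be equally thin in a second direction, and its labels will be slightly tilted towards that direction. The learner then cannot tell which of two nearby belts is the true one. Constants in this subsection are absolute.

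Let $d$ be large, $0<s\le1$ and $0<a\le1/2$. Put $h=s/\sqrt d$ and $\phi=\arcsin(s/4)$. Let Θ be a uniform angle and $g=\cos\Theta$. For a unit vector $e\in\mathbb R^{d+1}$, define a law $\nu_e$ on $S^d\times\{\pm1\}$ by

$$x=\sqrt{1-h^2g^2}\,v+hg\,e,\qquad E[y|x]=F_e(x):=\frac{a\cos\phi}{h}\langle x,e\rangle,$$

where $v$ is an independent uniform unit vector in $e^\perp$. For a unit vector $u\perp e$, define $\nu_{e,u}$ by

$$x=\sqrt{1-h^2}\,v_0+h(e\cos\Theta+u\sin\Theta),\qquad E[y|x]=a\cos(\Theta-\phi),$$

where $v_0$ is an independent uniform unit vector in $\{e,u\}^\perp$.

Given a partition of $\{1,\dots,N\}$ into groups, define a law $\Pi_e$ of $N$ points as follows. Draw a uniform unit vector $u\perp e$ and an independent uniform sign σ for each group. Then draw the points independently, using $\nu_{e,\sigma u}$ in a group with sign σ.

**Lemma 3.2.** *Let $d$ be large enough, $N\le d^2$, and let every group have at most $d/(a^2s^4)$ elements. There is a law $\mathbb Q_e$ of $N$ pairwise independent points, each of law $\nu_e$, such that*

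$$\mathbb Q_e(\mathcal A)\ge c_1\big(\Pi_e(\mathcal A)-\tfrac14\big)$$

*for every event $\mathcal A$. Here $c_1>0$ is absolute.*

*Proof. Step 1: the pair densities.* Use the coordinates $(g,y,v)$. Under $\nu_{e,\sigma u}$, the pair $(g,y)$ has the same law as under $\nu_e$. Given $(g,y)$, a sign ω is drawn with mean $\sigma\psi$, and $v$ is uniform subject to $\sqrt d\langle v,u\rangle=\omega b$. Here

$$b=s\sqrt{\frac{1-g^2}{1-h^2g^2}}\le s,\qquad \psi=\frac{ay\sqrt{1-g^2}\,\sin\phi}{1+ayg\cos\phi},\qquad|\psi|\le as.$$

Averaging over $u$ shows that each point has law $\nu_e$. So we may assume $N\ge2$.

Let $u,v,v'$ be independent and uniform on $S^{d-1}$, and put $\xi=\langle v,v'\rangle$. The one- and two-dimensional marginals of $u$ have densities proportional to $(1-|\cdot|^2)^{(d-3)/2}$ and $(1-|\cdot|^2)^{(d-4)/2}$. By Bayes' formula, given $\sqrt d\langle v,u\rangle=b$ and $\sqrt d\langle v',u\rangle=b'$, the pair $(v,v')$ has density

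$$R(\xi,b,b')=\frac{c_d}{\sqrt{1-\xi^2}}\cdot\frac{\Big(1-\frac{b^2+b'^2-2\xi bb'}{d(1-\xi^2)}\Big)_+^{(d-4)/2}}{\big[(1-b^2/d)(1-b'^2/d)\big]^{(d-3)/2}},\qquad c_d\to1,$$

relative to the product of uniform measures.

For large $d$, this formula without the positive part is holomorphic and uniformly bounded on the polydisc $|\xi|\le3/4$, $|b|,|b'|\le2$. Changing the sign of $b$, or of $b'$, has the same effect as changing that of ξ. Let $R_+$ and $R_-$ be the even and odd parts in ξ. Let $\iota=1$ for two indices in the same group, and $\iota=0$ otherwise. The pair density of $\Pi_e$ relative to $\nu_e\otimes\nu_e$ is then $R_++\iota\psi\psi'R_-$.

We apply Lemma 2.3 to the restriction Π of $\Pi_e$ to the event that $|\langle v_i,v_j\rangle|\le1/2$ for all $i\ne j$, with

$$H_{ij}=1_{\{|\xi|\le1/2\}}(R_++\iota\psi\psi'R_-)-1\qquad(i\ne j).$$

These functions are uniformly bounded. Under $\Pi_e$, condition on everything except the vector $v_0$ used for point $j$. By concentration on the sphere, $|\langle v_i,v_j\rangle|>1/2$ has conditional probability at most $\exp(-cd)$. Hence the first two quantities in (2.2), and the mass removed from $\Pi_e$, are at most $CN^2\exp(-cd)$. For large $d$ this is below both $\delta_0$ and $1/4$.

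*Step 2: expansion.* For $|\xi|\le1/2$,

$$R_+=r_0+r_2\xi^2+O(\xi^4),\qquad R_-=bb'\big(r_1\xi+O(\xi^2)\big).$$

The coefficients $r_j(b,b')$ are uniformly bounded and holomorphic for $|b|,|b'|\le2$. The factor $bb'$ appears because $R_-$ is odd in both $b$ and $b'$.

Integrate $R$ over $|\xi|\le1/2$ under the product of uniform measures. The integral is $1-O(\exp(-cd))$, while $E\xi^2=1/d$ and $E\xi^4\le3/d^2$. Thus $r_0+r_2/d=1+O(d^{-2})$, and

$$H_{ij}=r_2\Big(\xi^2-\frac1d\Big)+\iota\,\psi b\,\psi'b'\,r_1\xi+O\Big(\Big(\xi^2-\frac1d\Big)^2+\frac1{d^2}+\iota a^2s^4\xi^2\Big).\tag{3.12}$$

This also holds for $|\xi|>1/2$, where the first error term is bounded below.

*Step 3: the norm of $\mathbf H$.* For $2N$ independent points of law $\nu_e$, form the matrices $W=[\xi^2-1/d]$ and $V=[\iota\xi]$. The first is the Gram matrix of the vectors $v\otimes v-I/d$. The second is block diagonal, and its blocks are Gram matrices of the vectors $v$.

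Write $v=\mathbf g/|\mathbf g|$ with $\mathbf g$ standard Gaussian. Then

$$d\,v\otimes v-I=E[\mathbf g\otimes\mathbf g-I\mid v],\qquad \sqrt d\,v=\frac{\sqrt d}{E|\mathbf g|}E[\mathbf g\mid v].$$

By Jensen's inequality, both vectors satisfy the hypotheses of Lemma 2.2 with an absolute constant, in dimensions $d^2$ and $d$. Outside probability $CN\exp(-c\sqrt d)$, we therefore have

$$\|W\|\le C,\qquad a^2s^4\|V\|\le C.\tag{3.13}$$

The same holds given any two of the points, since adding two vectors of norm at most 1 raises the norm of a Gram matrix by at most 2.

The coefficient of $b^ib'^j$ in $r_1$ or $r_2$ is $O(2^{-i-j})$. Entrywise multiplication by either function thus raises a matrix norm by at most a constant factor. As $|\psi b|\le as^2$, the two main terms of (3.12) have bounded norm under (3.13).

The error is dominated entrywise by a constant times $W\circ W+d^{-2}\mathbf 1\mathbf 1^T+a^2s^4\,V\circ V$. This matrix also has bounded norm. Indeed, $N\le d^2$, and $\|V\circ V\|\le\|V\|$ because $V$ is positive semidefinite with unit diagonal. Setting the $2\times2$ blocks with $i=j$ to zero changes the norms by $O(1)$.

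So the last condition in (2.2) holds with an absolute $B$, and Lemma 2.3 applies. ∎

**Lemma 3.3.** *Let $d$ be large enough. Let $f$ be any estimator that uses the $N$ inputs and labels from only one specified group. With $de$ the uniform probability on $S^d$,*

$$\int\Pi_e\big(\|f-F_e\|_{L^2(\nu_e)}\ge c_2a\big)\,de\ge\tfrac12$$

*for an absolute $c_2>0$.*

*Proof.* Absorb the sign of the labelled group into $u$. Then $(e,u)$ is a uniform orthonormal pair. The law of the observations depends only on the plane spanned by $e,u$ and on $\hat e=e\cos\phi+u\sin\phi$. The pair

$$e'=e\cos2\phi+u\sin2\phi,\qquad u'=e\sin2\phi-u\cos2\phi$$

is also uniform, and has the same plane and the same $\hat e$. Hence $(f,e)$ and $(f,e')$ have the same law.

Let $(x',x'')$ be the coordinates of the projection of $x$ on this plane, in an orthonormal basis starting with $\hat e$. The numbers $\langle x,e\rangle$ and $\langle x,e'\rangle$ are $x'\cos\phi\pm x''\sin\phi$. On

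$$U=\{x\in S^d:\ |x'|<h/2,\ \ 1\le\sqrt d\,x''\le2\}$$

both have modulus below $h$, and $|F_e-F_{e'}|\ge a/4$.

Under the uniform measure on $S^d$, the density of $(x',x'')$ is at least $cd$ on this rectangle, whose area is $s/d$. So $U$ has uniform measure at least $cs$.

The density of $\langle x,e\rangle$ on $(-h,h)$ is at least $1/(\pi h)$ under $\nu_e$, and at most $C\sqrt d$ under the uniform measure. The conditional laws of $x$ given $\langle x,e\rangle$ agree. Thus the input laws of $\nu_e$ and $\nu_{e'}$ both have density at least $c/s$ on $U$. It follows that every $f$ satisfies

$$\|f-F_e\|_{L^2(\nu_e)}^2+\|f-F_{e'}\|_{L^2(\nu_{e'})}^2\ge2c_2^2a^2$$

for an absolute $c_2>0$. The two terms have the same law, which proves the claim. ∎

### 3.3. Learning rates

For a pair $m\le n$, put $\varepsilon=\varepsilon(m,n)$ and

$$\lambda_*=\varepsilon^{1/r},\qquad \mu_*^{2-\beta}=m\lambda_*^2\varepsilon^2,\qquad p_*=\max\{\mu_*^{1-\beta},\varepsilon^2\},\qquad k_*=\mu_*^{-\beta}/p_*.\tag{3.14}$$

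**Lemma 3.4.** *We have $\lambda_*\le\mu_*\le m^{-1/2}$ and $1\le k_*\le m\lambda_*^2/\mu_*^2$. Also $np_*\ge\mu_*^{-2\beta}$, with equality if $\varepsilon>\varepsilon_0$. If $2r+\beta\ge1$, then $p_*=\mu_*^{1-\beta}$.*

*Proof.* Substitution gives

$$\varepsilon\ge\varepsilon_0\iff\mu_*\ge\lambda_*,\qquad \varepsilon\ge\varepsilon_1\iff n\mu_*^{1-\beta}\ge\mu_*^{-2\beta},\qquad \varepsilon\ge\varepsilon_2\iff n\varepsilon^2\ge\mu_*^{-2\beta},$$

and likewise with equalities. This proves $\lambda_*\le\mu_*$ and the claims on $np_*$.

If $\varepsilon=\varepsilon_0$, then $\mu_*=m^{-1/(2r+\beta)}$. Otherwise $\varepsilon\le\varepsilon_1$, so $\mu_*\le n^{-1/(1+\beta)}$. In both cases $\mu_*\le m^{-1/2}$. The bounds on $k_*$ follow from $\varepsilon^2\le p_*\le1$. Finally, $2r+\beta\ge1$ gives $\varepsilon^2\le\mu_*^{2r}\le\mu_*^{1-\beta}$. ∎

In the lower bound, estimators know $K$, may be randomized, and may output any measurable function.

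**Theorem 3.1.** *There are $c>0$ and $m_0$ such that the following hold for all $n\ge m\ge m_0$.*

*(a) Let $J\subset\{1,\dots,n\}$ be an arithmetic progression of length $m$. There is a kernel $K$ such that, for every estimator $\hat f$, some admissible $(K,\rho)$ and some stationary pairwise independent sequence with marginal ρ satisfy*

$$\mathbb P\big(\|\hat f-f_\rho\|_\rho\ge c\,\varepsilon(m,n)\big)\ge c.$$

*(b) The same holds with $\tilde\varepsilon(m,n)$ for all procedures that see $x_1,\dots,x_n$ and then request at most $m$ of their labels adaptively.*

*Proof. The term $\varepsilon_0$.* This is Assouad's standard argument. Put $\lambda=m^{-1/(2r+\beta)}$ and $d=\lceil\lambda^{-\beta}\rceil$. Take independent samples with $x$ uniform on $\{1,\dots,d\}$, and $K(x,x')=c_0\lambda d\,1_{x=x'}$. Let $y=\pm M_0$ have conditional mean $M_0\sigma_x\varepsilon_0/4$, where $\sigma\in\{\pm1\}^d$. Since $L_K=c_0\lambda I$, these problems are admissible for small constants $c_0,M_0$.

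For any adaptive procedure, flipping $\sigma_x$ changes the law of the observations by a Kullback–Leibler divergence of at most $3(\varepsilon_0/4)^2E_\sigma N_x$. Here $N_x$ counts the labels requested at input $x$. The average over $x$ is at most $3m\varepsilon_0^2/(16d)\le3/16$. By Pinsker's inequality, the average total variation distance is below $1/3$.

For uniform σ, the expected fraction of wrongly estimated signs is therefore at least $1/3$. This fraction is at least $1/6$ with probability at least $1/5$, and then the error is at least $c\varepsilon_0$.

*The distributions for (a).* We may now assume $\varepsilon>\varepsilon_0$. Drop the stars in (3.14), and choose

$$d=\lceil6\mu^{-\beta}\rceil,\qquad s^2=\lambda/\mu,\qquad a=\frac{\varepsilon}{2\sqrt p}.$$

By Lemma 3.4, $d$ is large, $s\le1$, $a\le1/2$, and

$$32np\le d^2,\qquad 8mp\,a^2s^4=2\mu^{-\beta}\le d.\tag{3.15}$$

Let $X$ be the unit ball of $\mathbb R^{d+1}$ and $K(x,x')=(c_0\mu d/p)\langle x,x'\rangle$. Then $K(x,x)\le7c_0$. Under $\rho_e$, a point equals $(0,0)$ with probability $1-p$. Otherwise it is *active* and equals $(x,M_0y)$ with $(x,y)\sim\nu_e$.

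The operator $L_K$ has rank $d+1\le8\mu^{-\beta}$ and norm at most $c_0\mu$. Thus, for every $\lambda'>0$,

$$\mathcal N(\lambda')\le(d+1)(c_0\mu/\lambda')^\beta\le8c_0^\beta(\lambda')^{-\beta}.$$

The regression function $M_0F_e$ is an eigenfunction with eigenvalue $c_0\lambda/2$. Its norm is at most $M_0a\sqrt p\le M_0\lambda^r$, so $\|g_\rho\|_\rho\le M_0(2/c_0)^r$. Choosing first $c_0$ and then $M_0$ small makes every $(K,\rho_e)$ admissible.

*The sequence.* Let $q$ be the spacing of $J$, so that $mq\le2n$. Cut the integers into blocks of length

$$T=4mq\lceil n/(2mq)\rceil\in[2n,8n],$$

with a uniform random shift. Cut each block into segments of length $2mq$, and each segment into its $q$ residue classes modulo $q$. Each class has $2m$ positions. Declare positions active independently with probability $p$, and put $(0,0)$ at the others.

Given this pattern, fill the blocks independently. If a block has more than $d^2$ active positions, fill them independently from $\nu_e$. Otherwise take the active parts of its classes as groups, split every group larger than $8mp$ into singletons, and use $\mathbb Q_e$. Lemma 3.2 applies by (3.15). Finally multiply all labels by $M_0$.

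The sequence is stationary because of the shift. Given the pattern, any two points are independent, and the law of each depends only on its own activity. Hence the sequence is pairwise independent with marginal $\rho_e$.

*The error.* With probability at least $1/4$, position 1 lies in the first half of its block and $\min J$ lies in the first half of its segment. Then $\{1,\dots,n\}$ lies in one block and $J$ lies in one class. Given such a shift, Markov's inequality shows that, with probability at least $1/2$, this block has at most $32np$ active positions and this class has at most $8mp$.

These favourable patterns have total probability at least $1/8$, and their law does not depend on $e$. For each of them, apply Lemmas 3.2 and 3.3 to $\hat f/M_0$. Averaging over $e$ shows that, for some $e$, the error is at least

$$c_2M_0a\sqrt p=c_2M_0\varepsilon/2$$

with probability at least $c_1/32$. This proves (a).

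*Part (b).* A learner who sees all $n$ labels can simulate any adaptive procedure. So (a) with $m=n$ gives the bound $c\,\varepsilon(n,n)$. The first part of the proof gives $c\,m^{-r/(2r+\beta)}$. Use the example with the larger bound. ∎

**Theorem 3.2.** *Assume (1.1) and (2.1), and let $0<\eta<1$ and $n\ge\max\{m,8\}$. The scheme (3.2) can be tuned, using only $m,n,\eta$ and the fixed parameters, so that for every deterministic set $J$ of $m$ positions,*

$$\|\pi f_J-f_\rho\|_\rho\le C_\eta(\log n)^{C}\,\varepsilon(m,n)$$

*with confidence $1-\eta$. For random $J$, it can be tuned so that the same bound holds with $\tilde\varepsilon(m,n)$.*

*If $2r+\beta\ge1$, both bounds hold for (1.2) itself, without clipping. If, in addition, the samples are pairwise independent, the logarithmic factor can be omitted.*

*Proof.* Put $\Lambda=(C_1\tau\delta^{-4}/\eta)^{1/\beta}$. For deterministic $J$, take $\lambda=\lambda_*$, $\mu=\Lambda\mu_*$ and $k=k_*$. Use the plain version if $p_*=\mu_*^{1-\beta}$, in which case $k=1/\mu_*\ge1/\mu$. Otherwise use the weighted version. Lemma 3.4 gives $k_*\mu_*^{-\beta}\le n$, which is (3.7). By (3.9), (3.14) and Lemma 3.4,

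$$E[1_\Omega\|f_J-f_\rho\|_w^2]\le C\tau\delta^{-2}\Lambda^2\varepsilon^2.\tag{3.16}$$

For random $J$, compute (3.14) for the pair $(n,n)$ and choose the version by the same rule. Take

$$\lambda=\tilde\varepsilon^{1/r}\ge\lambda_*,\qquad \mu=\Lambda\max\{\mu_*,\lambda\},\qquad k=k_*.$$

Again (3.7) holds. Moreover $\mu/\lambda\le\Lambda\mu_*/\lambda_*$ and $k/n\le\lambda_*^2/\mu_*^2$. So (3.9) for $f_{\rm all}$ is at most $C\tau\delta^{-2}\Lambda^2\tilde\varepsilon^2$. In (3.10) we have $k\mu/(n\lambda)\le\Lambda$ and $\lambda^{-\beta}/m\le\tilde\varepsilon^2$. Thus (3.16) holds with $\tilde\varepsilon$.

In the plain version $\|\cdot\|_w=\|\cdot\|_\rho$, and clipping cannot increase the error. In the weighted version, $w\ge1/2$ where $\ell\le k$, and $w\ell\ge k/2$ elsewhere. By (3.3),

$$\|\pi f_J-f_\rho\|_\rho^2\le2\|f_J-f_\rho\|_w^2+8M^2C_0\mu^{-\beta}/k.$$

Here $\mu^{-\beta}/k\le p_*$, which equals $\varepsilon(m,n)^2$ for deterministic $J$ and $\varepsilon(n,n)^2$ for random $J$. Markov's inequality now gives both bounds.

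If $2r+\beta\ge1$, Lemma 3.4 shows that the plain version is always chosen. Then $\delta=1/6$, so only τ contributes logarithms. ∎

**Corollary 3.1.** *Let $n=\lceil m^\theta\rceil$ with $\theta\ge1$. Consider attaining the rate $m^{-r/(2r+\beta)}$ up to logarithms, at every fixed confidence, uniformly over admissible problems and sequences satisfying (2.1). With equally spaced labels this is possible if and only if $\theta\ge\theta_1$. With freely chosen positions it is possible if and only if $\theta\ge\theta_2$.*

*Proof.* Substitution shows that $\varepsilon(m,n)=\varepsilon_0$ exactly when $n\ge m^{\theta_1}$, and $\tilde\varepsilon(m,n)=\varepsilon_0$ exactly when $n\ge m^{\theta_2}$. For smaller exponents, the ratio to $\varepsilon_0$ grows as a positive power of $m$. Apply Theorems 3.1 and 3.2. ∎

**Remark 3.1.** The inequalities $1<\theta_2<\theta_1$ follow from $\frac23(1+r)<1$, from $\beta<\frac{4\beta}{2+\beta}<2\beta$, and from

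$$\tfrac23(1+r)(1+\beta)-(2r+\beta)=\tfrac13(1-2r)(2-\beta)>0.$$

For $r=1/4$ and $\beta=1$, the exponent $4/3$ in (1.3) is sharp, and random positions lower it to $10/9$. For $r=1/8$ and $\beta=1/4$, the exponent $5/2$ in (1.3) falls to $3/2$ by weighting and clipping, and to $25/18$ with random positions.

**Remark 3.2.** The kernel in Theorem 3.1 depends on $m$ and $n$. A single kernel on $[0,1]$ suffices at the cost of a factor $(\log n)^{-2r}$. To see this, concatenate space-filling loops to get a continuous map $[0,1]\to\ell^2$ whose image is the union, over $j\ge1$, of the balls of radius $\kappa/j$ in the first $2^j$ coordinates. Take this as the feature map. Both of our examples use feature vectors of squared norm at most $7c_0$ in dimension at most $8n$. With $c_0=c(\log n)^{-2}$ and $M_0=c\,c_0^r$, they transfer to $[0,1]$ through a measurable right inverse of the map.

## 4. Concluding remarks

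Under pairwise mixing and for $0<r<1/2$, every estimator needs unlabelled data to reach the rate of independent sampling in the worst case. The exponents (1.4) give the amount. Spreading the labels evenly in time does not reduce it, whereas placing them at random does.

Theorem 3.2 applies in particular to geometrically α-mixing sequences. Theorem 3.1 does not cover that smaller class with fixed mixing constants, because our examples have a dependence range of order $n$. It shows that, for $2r+\beta\ge1$ and consecutive labels, any improvement of the exponent in (1.3) must use more than the laws of pairs of samples. We have not determined the optimal logarithmic factors in general.
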